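# Global Nash Equilibrium in Non-convex Multi-player Games beyond Positive Definite Duality: Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning and estimation tasks lead to games in which each payoff is a convex function of a few quadratic measures. Chen et al. proved that such a non-convex game has a global Nash equilibrium (NE) if a variational inequality over a positive definite dual domain has a solution obeying a duality relation. This paper removes the definiteness requirement. Let $s$ be the total number of measures and constraints. We give an existence condition in at most $7s+2$ real variables, whatever the dimension of the actions. It is implied by the earlier condition. It is also necessary, except for games whose equilibria are all destroyed by almost every small ridge term from an explicit family. For fixed $s$, quadratic constraints and polynomial payoffs, a deterministic polynomial-time algorithm checks the condition and returns an exact global NE, without monotonicity or a potential. With one measure and one ellipsoid per player, there are no exceptional games. This is sharp unless P = NP: deciding existence is NP-hard for two players on unit balls with one and two measures, respectively.

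## 1 Introduction

Learning systems are increasingly built from several agents with separate objectives. Adversarial training, sensor localization and resource allocation all take this form, and their natural solution concept is the Nash equilibrium (NE) [1]. When payoffs are non-convex, an NE may not exist, and a stationary point need not be one.

Chen, Xu, He, Hong, Rutkowski and Tao [2] studied this difficulty for the payoffs

$$J_i(x_i,x_{-i})=\Psi_i(\Lambda_i(x_i,x_{-i})),$$

where $\Lambda_i$ is a vector of quadratic functions and $\Psi_i$ is convex. Using canonical duality [3], they attach a dual variable $\sigma_i$ to each player and restrict it to a domain where $\sigma_i^T\Lambda_i$ is strongly convex in $x_i$. Their main theorem says that a solution of the resulting variational inequality (VI) is a global NE if $\sigma_i=\nabla\Psi_i(\Lambda_i(x))$ for all $i$.

This condition is only sufficient. It already fails for a two-sensor problem with a strongly convex potential (Example 3). Even when it holds, the ordinary differential equation (ODE) proposed in [2] can fail to converge (Proposition 1). It is therefore natural to ask for a condition that also captures equilibria with indefinite dual matrices, and for an algorithm that provably finds them.

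We keep the dual variables and drop the restriction on them. Once they are fixed, the stationary conditions of all players form one linear system. A diagonal perturbation with $s+1$ parameters makes the kernel of this system small for all dual vectors at once. Candidate equilibria and best deviations can then be written as rational functions of $O(s)$ variables. Our contributions are as follows.

- **Existence condition.** We define a reduced gap $\Delta$ whose vanishing implies existence. It vanishes under the hypothesis of [2, Theorem 1] and under every valid enlargement of its dual domain. After almost any ridge term from our family is added to the game, $\Delta=0$ is necessary and sufficient (Theorem 1).
- **Exact algorithm.** For fixed $s$, quadratic constraints and polynomial $\Psi_i$, we decide whether $\Delta=0$ and compute an exact global NE in polynomial time. Other $\Psi_i$ are handled to any prescribed accuracy (Theorem 2).
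- **Sharp limits.** With one measure and one ellipsoid per player, the condition is always necessary. One additional measure makes existence NP-hard, and so does an unbounded number of players (Theorem 3).

Section 2 reviews related work and Section 3 fixes the model. Section 4 derives the existence condition, Section 5 gives the algorithm, and Section 6 states the hardness results. Sections 7 and 8 discuss scope and open questions. Full proofs are in the Supplementary Materials.

## 2 Related Work

**Canonical duality in games.** The approach of [2] was extended to coupling constraints in [4]. Xu et al. [5] state a necessary and sufficient condition for noise-free sensor localization, where the dual vector at the true positions is zero. These works rely on convexity of the complementary function in the actions. We allow dual matrices of any signature.

**General non-convex games.** Equilibria are the zeros of the Nikaidô–Isoda gap [6]. They can also be characterized through convexified games [7]. Neither description reduces the number of variables. For polynomial games, Nie and Tang [8] use Moment-SOS relaxations to find an NE or detect non-existence under genericity assumptions. They prove finite termination, without a polynomial time bound. Multilinear games on spheres are studied in [9].

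**Few quadratic functions in optimization.** A quadratic function on an ellipsoid admits an exact semidefinite optimality condition [10]. Barvinok [11], Grigoriev and Pasechnik [12], and Bienstock [13] obtained polynomial-time algorithms for a fixed number of quadratics. Our closest technical source is [12]. From it we take the ideas of controlling rank by a diagonal deformation, solving the linear critical equations on pieces, and passing to a limit. These results concern one block of quantified variables. An equilibrium requires an alternation, since one profile must withstand all deviations.

**Obstacles to equilibrium computation.** Pure equilibria of graphical games are NP-hard to detect [14], and quadratic min-max optimization is PPAD-hard in general [15]. Gradient dynamics can avoid equilibria of general-sum games [16]. Our two-player reduction uses only five quadratic functions, constraints included.

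## 3 Preliminaries on Game Theory

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $\Omega_i\subset\mathbb R^{n_i}$. Put $n=\sum_i n_i$ and $\Omega=\prod_i\Omega_i$. In the game $G$, player $i$ solves

$$\min_{x_i\in\Omega_i}\ J_i(x)=\Psi_i(\Lambda_i(x)).\tag{1}$$

The $q_i$ components of $\Lambda_i$, called *measures*, are polynomials of degree at most two in $x$. The function $\Psi_i$ is convex and differentiable on an open convex set containing $\Lambda_i(\Omega)$. We do not need $\nabla\Psi_i$ to be one-to-one.

Each action set is written as $\Omega_i=\{y:g_i(y)\in C_i\}$, where $g_i$ has $m_i$ components, in one of two ways:

- *Quadratic constraints.* The components of $g_i$ are convex quadratics, $C_i=(-\infty,0]^{m_i}$, and some point is strictly feasible.
- *Arbitrary set.* The map $g_i$ is the identity and $C_i=\Omega_i$.

Write $\mathcal N$ for normal cones. In both cases, every vector of $\mathcal N_{\Omega_i}(y)$ equals $\nabla(\lambda^Tg_i)(y)$ for some $\lambda\in\mathcal N_{C_i}(g_i(y))$, and $\lambda^Tg_i$ is convex. Set

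$$Q_i=(\Lambda_i,g_i),\qquad Q=(Q_1,\dots,Q_N),\qquad s_i=q_i+m_i,\qquad s=\sum_i s_i.$$

The following examples cover the three model families of [2].

**Example 1 (range measurements).** In sensor localization, $J_i=\sum_j(\|x_i-x_j\|^2-d_{ij})^2$. There is one measure for each neighbor or anchor $j$.

**Example 2 (logarithmic payoffs).** The payoffs $\log(1+e^{\Lambda_i})$ and $-\log\Lambda_i$ arise in robust training and resource allocation. Here $q_i=1$.

**Definition 1 (global NE).** A profile $x\in\Omega$ is a *global NE* if $\gamma(x)=0$, where

$$\gamma(x)=\max_i\max_{y\in\Omega_i}\big[J_i(x)-J_i(y,x_{-i})\big].$$

The gap $\gamma$ is continuous and nonnegative.

**Definition 2 (Nash stationary point).** A profile $x\in\Omega$ is *Nash stationary* if $0\in\nabla_{x_i}J_i(x)+\mathcal N_{\Omega_i}(x_i)$ for all $i$. Every global NE is Nash stationary.

## 4 Existence Condition of Global NE

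We proceed in four steps:

1. We describe everything that dual variables alone can certify.
2. We control the kernel of the stationary system by a ridge term.
3. We reduce profiles and deviations to $O(s)$ parameters.
4. We state the existence condition on the reduced sets.

**Step 1: Dual certificates**

For $\tau_i=(\sigma_i,\lambda_i)\in\mathbb R^{s_i}$ and $\omega\in\mathbb R^s$, write

$$\nabla_{x_i}(\tau_i^TQ_i)(x)=P_i(\tau_i)x_i+p_i(\tau_i,x_{-i}),\qquad \nabla(\omega^TQ)(x)=H(\omega)x+h(\omega).$$

Stack the first expression over all players as $M(\tau)x+b(\tau)$. The $n\times n$ matrix $M(\tau)$ is linear in $\tau$ and in general not symmetric. Every Nash stationary point $x$ has a dual vector $\tau$ with

$$M(\tau)x+b(\tau)=0,\tag{2}$$

$$\sigma_i=\nabla\Psi_i(\Lambda_i(x)),\qquad \lambda_i\in\mathcal N_{C_i}(g_i(x_i))\qquad\text{for all }i.\tag{3}$$

The duality relation (3) depends on $x$ only through $Q(x)$. This suggests grouping profiles into the cells

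$$F(\tau,\xi)=\{x\in\Omega:\ M(\tau)x+b(\tau)=0,\ Q(x)=\xi\}.$$

**Definition 3.** A pair $(\tau,\xi)\in\mathbb R^{2s}$ is a *dual certificate* if $F(\tau,\xi)$ is nonempty and all its points are global NE.

Let $\mathcal E$ be any dual domain such that (2), (3) and $\tau\in\mathcal E$ force $x\in\Omega$ to be a global NE. Every such solution gives the dual certificate $(\tau,Q(x))$. Thus Definition 3 includes all theorems of this form.

**Lemma 1.** *A dual certificate exists in each of the following cases.*

*(a) Some $x\in\Omega$ and $\tau$ satisfy (2), (3) and $P_i(\tau_i)\succeq0$ for all $i$. This holds under the hypothesis of [2, Theorem 1].*

*(b) A global NE exists, and each player has one measure and an ellipsoid given by one quadratic constraint.*

Semidefiniteness is not necessary in general.

**Example 3 (noisy ranges).** Take two sensors $x_1,x_2\in[-1,1]$ with

$$J_i=((x_i-1)^2-2)^2+((x_i+1)^2-2)^2+\big((x_1-x_2)^2-\tfrac12\big)^2.$$

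This game has the potential $\sum_i(2x_i^4+4x_i^2)+(x_1-x_2)^4-(x_1-x_2)^2$, which is even and strongly convex. The origin is therefore a global NE and the only Nash stationary point. There $\sigma_i=(-2,-2,-1)$, $\lambda_i=0$ and $P_i(\tau_i)=-10$. Hence [2, Theorem 1] does not apply.

**Step 2: Ridge terms**

For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_s)\in\mathbb R^{s+1}$, define

$$\pi_\varepsilon(t)=\sum_{l=0}^s\varepsilon_lt^l,\qquad D(\varepsilon)=\operatorname{diag}(\pi_\varepsilon(1),\dots,\pi_\varepsilon(n)).$$

Let $D_i(\varepsilon)$ be the block of player $i$. Let $G_\varepsilon$ be the game with payoffs $J_i+\frac12x_i^TD_i(\varepsilon)x_i$. We call the added term a *ridge term*, whatever its sign. The game $G_\varepsilon$ again has the form (1), with one more measure per player.

**Lemma 2.** *Let $D'$ be $D$ or one of its blocks $D_i$. Let $K(\theta)$ be a real square matrix of the same size, affine in $\theta\in\mathbb R^k$, where $k\le s$. There is a nonzero real polynomial $\rho$ such that $\rho(\varepsilon)\ne0$ implies*

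$$\dim\ker\big(K(\theta)+D'(\varepsilon)\big)\le s\qquad\text{for all }\theta\in\mathbb R^k.$$

**Definition 4.** The game $G$ is *stably solvable* if, in every neighborhood of $0\in\mathbb R^{s+1}$, the set of $\varepsilon$ for which $G_\varepsilon$ has a global NE is not Lebesgue null.

This requirement is weak. Every exact potential game satisfies it, because $G_\varepsilon$ again has a continuous potential. This includes Example 3. Every game with $J_i$ convex in $x_i$ also satisfies it, because $G_\varepsilon$ stays convex for $\varepsilon\ge0$.

**Step 3: Reduced action sets**

For a square matrix $K$ and a vector $c$, put

$$\operatorname{Sol}(K,c)=\begin{cases}\{x:Kx+c=0\},&\dim\ker K\le s,\\ \emptyset,&\text{otherwise.}\end{cases}$$

Let $\mathcal Z$ consist of all $x\in\Omega$ that belong, for some $\tau,\omega\in\mathbb R^s$ and $\varepsilon\in\mathbb R^{s+1}$, to one of the sets

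$$\operatorname{Sol}\big(M(\tau)+D(\varepsilon),\ b(\tau)\big),\tag{4}$$

$$\operatorname{Sol}\big(M(\tau)^TM(\tau)+H(\omega)+D(\varepsilon),\ M(\tau)^Tb(\tau)+h(\omega)\big).\tag{5}$$

Family (4) captures stationary points of perturbed games. Family (5) reaches the cells for which $M(\tau)$ has a large kernel. For deviations, define

$$\mathcal Y_i(x)=\Omega_i\cap\bigcup_{\tau_i,\varepsilon}\operatorname{Sol}\big(P_i(\tau_i)+D_i(\varepsilon),\ p_i(\tau_i,x_{-i})\big).$$

These sets do not depend on the $\Psi_i$, and they have explicit parametrizations. For a set $S$ of coordinates, let $E_S$ be the matrix that selects them.

**Lemma 3.** *A point $x$ lies in $\operatorname{Sol}(K,c)$ if and only if $Kx+c=0$ and*

$$x=(K^TK+E_S^TE_S)^{-1}(E_S^Tu-K^Tc)\tag{6}$$

*for some $S$ with $|S|\le s$ for which the inverse exists, and some $u\in\mathbb R^{S}$.*

Thus $\mathcal Z$ is parametrized by at most $2(n+1)^s$ rational maps, which we call *charts*, in at most $4s+1$ variables. Likewise, $\mathcal Y_i(x)$ has at most $(n+1)^s$ charts in at most $3s+1$ variables. The next lemma shows that these small sets retain the information we need.

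**Lemma 4.** *(a) For all $x\in\Omega$ and all $i$,*

$$\min_{y\in\Omega_i}J_i(y,x_{-i})=\inf_{y\in\mathcal Y_i(x)}J_i(y,x_{-i}).$$

*This does not require convexity of $\Psi_i$.*

*(b) The closure of $\mathcal Z$ meets every nonempty cell $F(\tau,\xi)$.*

**Step 4: Existence condition**

Define the *reduced gap*

$$\Delta(G)=\inf_{x\in\mathcal Z}\ \max_i\ \sup_{y\in\mathcal Y_i(x)}\big[J_i(x)-J_i(y,x_{-i})\big].\tag{7}$$

Through the charts, (7) involves at most $7s+2$ real variables, regardless of $n$.

**Theorem 1.** *Let $G$ be any game of the form (1).*

*(i) If $\Delta(G)=0$, then $G$ has a global NE.*

*(ii) If $G$ has a dual certificate, then $\Delta(G)=0$. In particular, this holds under the hypothesis of [2, Theorem 1].*

*(iii) If $G$ is stably solvable, then $\Delta(G)=0$.*

*(iv) There is a nonzero polynomial $\rho$ such that, whenever $\rho(\varepsilon)\ne0$,*

$$G_\varepsilon\text{ has a global NE}\iff\Delta(G_\varepsilon)=0.$$

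*(v) If each player has one measure and an ellipsoid given by one quadratic constraint, then $G$ has a global NE if and only if $\Delta(G)=0$.*

The proof, in Section S.3, runs as follows. Lemma 4(a) identifies $\Delta(G)$ with the minimum of $\gamma$ over the closure of $\mathcal Z$. Lemma 4(b) places a certified equilibrium in that closure. Lemma 2 places all equilibria of almost all $G_\varepsilon$ in $\mathcal Z$ itself.

**Remark 1.** Both outcomes of the test are informative. If $\Delta(G)=0$, an equilibrium exists. If $\Delta(G)>0$, no dual certificate exists, and $G_\varepsilon$ has no global NE for almost every sufficiently small $\varepsilon$.

## 5 Approaching Global NE via Elimination

### 5.1 Non-convergence of the Conjugate-based ODE

Theorems 2 and 3 of [2] assert convergence of an ODE when the dual domains are nonempty, at an exponential rate for smooth $\Psi_i$. Their proof deduces monotonicity of the VI mapping from convexity in each player's own action. This step omits the coupling between players.

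**Proposition 1.** *Let $N=3$, $\Omega_i=[-1,1]$, $\Psi_i(\xi)=\xi^2/2$, and*

$$\Lambda_i(x)=\tfrac12x_i^2+4x_ix_{i+1}+5,$$

*with indices modulo 3. Take the dual domain $[1,10]$ and Euclidean generating functions. The hypotheses of [2, Theorems 1–3] hold. Yet for almost every initial state, the profile $x(t)$ generated by the ODE of [2] does not converge.*

The mechanism is a linearly unstable equilibrium, as in [16]. We therefore work directly with the reduced gap.

### 5.2 Algorithm Design

Write the charts of $\mathcal Z$ as $X_\alpha:U_\alpha\to\Omega$. The domain $U_\alpha$ consists of the parameters for which (6) is defined, solves its linear system, and lies in $\Omega$.

> **Algorithm 1**
>
> **Input:** the quadratic map $Q$ and polynomials $\Psi_i$.
>
> 1. List the charts of $\mathcal Z$ and of the $\mathcal Y_i$.
> 2. For each $\alpha$, eliminate the deviation parameters to obtain
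> $$T_\alpha=\{(\delta,w):\ \delta>0,\ w\in U_\alpha,\ \gamma(X_\alpha(w))\le\delta\}.$$
> 3. Look for an $\alpha$ such that every $\delta>0$ admits a $w$ with $(\delta,w)\in T_\alpha$. If there is none, report $\Delta(G)>0$.
> 4. Otherwise select a semialgebraic curve $w(\delta)$ with $(\delta,w(\delta))\in T_\alpha$, and return $\lim_{\delta\downarrow0}X_\alpha(w(\delta))$.

### 5.3 Complexity Analysis

Polynomials are given by their full coefficient lists, and time is counted in bit operations. A real algebraic number is represented by a polynomial and an isolating interval.

**Theorem 2.** *Fix $s$. Suppose that the action sets are given by quadratic constraints and that $Q$ has rational coefficients.*

*(i) If the $\Psi_i$ are rational polynomials, Algorithm 1 decides whether $\Delta(G)=0$ in deterministic polynomial time. If so, it returns an exact global NE with real algebraic coordinates.*

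*(ii) For arbitrary $\Psi_i$, suppose we are given a rational $\delta>0$ and rational polynomials $\tilde\Psi_i$ with $|\Psi_i-\tilde\Psi_i|\le\delta$ on $\Lambda_i(\Omega)$. In polynomial time, one can either certify $\Delta(G)>0$ or find $x\in\Omega$ with $\gamma(x)\le5\delta$.*

Each step is a quantifier elimination in a bounded number of variables; see Section S.5. If $\Psi_i$ is a fixed function analytic near a fixed box containing $\Lambda_i(\Omega)$, the approximation in (ii) needs only degree $O(\log(1/\delta))$.

**Corollary 1.** *Fix $N$, and give each player one rational measure and one rational ellipsoid. Suppose each $\Psi_i$ is a rational polynomial, or is strictly monotone in a known direction. Then, for every instance, one can compute an exact global NE or prove that none exists in polynomial time.*

Indeed, replacing a strictly monotone $\Psi_i(\xi)$ by $\pm\xi$ preserves best responses. Theorems 1(v) and 2(i) then apply with $s=2N$. This covers both payoffs of Example 2 on ellipsoids.

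## 6 Limits of Tractability

The results above allow exceptional games and require fixed $s$ for polynomial time. Unless P = NP, neither restriction can be dropped. This remains so when each $\Psi_i$ has a positive definite Hessian, and is therefore canonical in the sense of [2].

**Theorem 3.** *(i) Deciding whether a global NE exists is NP-hard for two players on unit balls with $q_1=1$, $q_2=2$ and*

$$\Psi_1(\xi)=\xi^2,\qquad \Psi_2(\xi_1,\xi_2)=(1+\xi_1^2+\xi_2)^2\quad\text{on }\{\xi_2>-1\}.$$

*Here $s=5$.*

*(ii) When $N$ is part of the input, it is NP-hard to distinguish stably solvable games from games without a global NE. This holds with $\Omega_i=[-1,1]$, $q_i=1$ and $\Psi_i(\xi)=(\xi+9)^2$.*

In (i), the first player is indifferent among all points of a sphere. The second player uses two measures to test a long list of linear inequalities at the chosen point. Her best response jumps away from zero when one of them fails, and this breaks the equilibrium. Part (ii) is a routine reduction in the spirit of [14].

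## 7 Discussions

First, we compare the scope with that of [2]. We take $\Lambda_i$ to be quadratic in the whole profile. All three model families of [2] have this property, although its formal definition allows other dependence on $x_{-i}$. Some such assumption is needed for a reduction in dimension. On two copies of a ball, the measures $\|x_1-f(x_2)\|^2$ and $\|x_2-x_1\|^2$ encode the fixed points of an arbitrary continuous self-map $f$.

Second, the reduction is useful when $n$ is large compared with $s$. Theorem 1 allows arbitrary compact convex action sets, but it gives no reduction once $s\ge n$. Genericity in Theorem 1(iv) refers to ridge terms. We do not claim it for perturbations of $\Lambda_i$ with $\Psi_i$ held fixed.

Last, Algorithm 1 is centralized and symbolic, and the degree of its polynomial time bound grows with $s$. Its role is to determine what can be computed efficiently in principle. We report no numerical experiments.

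## 8 Conclusions and Future Directions

We have replaced positive definite duality by an existence condition in $O(s)$ variables. It covers every dual certificate and every stably solvable game, and it leads to an exact polynomial-time algorithm for fixed $s$. For a fixed number of players on balls, existence is decidable in polynomial time with one measure each and becomes NP-hard with one more.

It remains to find the best dependence of the exponent on $s$, and to design numerical or distributed methods with similar guarantees.

## References

[1] J. Nash, "Non-cooperative games," *Ann. of Math.* 54, 1951.

[2] G. Chen, G. Xu, F. He, Y. Hong, L. Rutkowski, and D. Tao, "Global Nash equilibrium in non-convex multi-player game: Theory and algorithms," arXiv:2301.08015. All statements refer to the January 2023 version.

[3] D. Y. Gao, V. Latorre, and N. Ruan, eds., *Canonical Duality Theory*, Springer, 2017.

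[4] G. Chen, K. Cao, K. H. Johansson, and Y. Hong, "Continuous-time damping-based mirror descent for a class of non-convex multi-player games with coupling constraints," *IEEE ICCA*, 2024.

[5] G. Xu, G. Chen, Y. Hong, B. Fidan, T. Parisini, and K. H. Johansson, "Global solution to sensor network localization: A non-convex potential game approach and its distributed implementation," arXiv:2401.02471.

[6] H. Nikaidô and K. Isoda, "Note on non-cooperative convex games," *Pacific J. Math.* 5, 1955.

[7] T. Harks and J. Schwarz, "Generalized Nash equilibrium problems with mixed-integer variables," *Math. Program.*, 2025.

[8] J. Nie and X. Tang, "Nash equilibrium problems of polynomials," arXiv:2006.09490.

[9] P. Tang and H. Zhang, "Unit-sphere games," arXiv:1509.05480.

[10] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.* 4, 1983.

[11] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.* 10, 1993.

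[12] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity* 14, 2005.

[13] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.* 26, 2016.

[14] G. Gottlob, G. Greco, and F. Scarcello, "Pure Nash equilibria: Hard and easy games," *J. Artif. Intell. Res.* 24, 2005.

[15] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "The complexity of min-max optimization for quadratic polynomials," arXiv:2606.17000.

[16] E. Mazumdar, L. J. Ratliff, and S. S. Sastry, "On gradient-based learning in continuous games," *SIAM J. Math. Data Sci.* 2, 2020.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[18] L. Lovász, "Coverings and colorings of hypergraphs," *Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory, and Computing*, 1973.

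---

# Supplementary Materials

## S.1 Proof of Lemma 1

(a) Put $\xi=Q(x)$, so that $x\in F(\tau,\xi)$. Any $x'\in F(\tau,\xi)$ satisfies (2) and (3) with the same $\tau$. For $y\in\Omega_i$,

$$\begin{aligned}J_i(y,x'_{-i})-J_i(x')&\ge\sigma_i^T\big(\Lambda_i(y,x'_{-i})-\Lambda_i(x')\big)\\&\ge\tau_i^T\big(Q_i(y,x'_{-i})-Q_i(x')\big)\\&=\tfrac12(y-x_i')^TP_i(\tau_i)(y-x_i')\ge0.\end{aligned}$$

The first line uses convexity of $\Psi_i$. The second uses $\lambda_i\in\mathcal N_{C_i}(g_i(x_i'))$, and the third uses (2). Hence $(\tau,\xi)$ is a dual certificate.

The hypothesis of [2, Theorem 1] supplies $x\in\Omega$ and $\sigma_i=\nabla\Psi_i(\Lambda_i(x))$ with $P_i(\sigma_i,0)\succ0$. The $x$-part of its VI says that $x$ is Nash stationary. Choose $\lambda_i$ so that (2) and (3) hold. Since $\lambda_i^Tg_i$ is convex, $P_i(\sigma_i,\lambda_i)\succeq P_i(\sigma_i,0)\succ0$.

(b) We use the trust-region theorem [10]. If $y$ minimizes a quadratic $f$ over an ellipsoid $\{g\le0\}$ with nonempty interior, there is $\lambda\ge0$ with

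$$\lambda g(y)=0,\qquad \nabla(f+\lambda g)(y)=0,\qquad \nabla^2(f+\lambda g)\succeq0.$$

Let $x$ be a global NE. The set $I_i=\Lambda_i(\Omega_i,x_{-i})$ is an interval, and $\Lambda_i(x)$ minimizes $\Psi_i$ on it. With $\sigma_i=\Psi_i'(\Lambda_i(x))$, it follows that $\sigma_i(t-\Lambda_i(x))\ge0$ for all $t\in I_i$. Thus $x_i$ minimizes the quadratic $\sigma_i\Lambda_i(\cdot,x_{-i})$ over $\Omega_i$. The trust-region theorem gives the hypothesis of (a). $\square$

## S.2 Proofs of Lemmas 2–4

**Proof of Lemma 2.** Let the matrices have size $r$. We may assume $r>s$. Consider the complex algebraic set

$$V=\{(\theta,\varepsilon)\in\mathbb C^k\times\mathbb C^{s+1}:\ \operatorname{rank}(K(\theta)+D'(\varepsilon))\le r-s-1\}.$$

We claim that its fiber over each $\theta$ is bounded. Otherwise the fiber contains points $\varepsilon^j$ with $\|\varepsilon^j\|\to\infty$ and $\varepsilon^j/\|\varepsilon^j\|\to\bar\varepsilon\ne0$. Divide the matrix by $\|\varepsilon^j\|$ and pass to the limit. This gives $\operatorname{rank}D'(\bar\varepsilon)\le r-s-1$. The nonzero polynomial $\pi_{\bar\varepsilon}$ then has $s+1$ distinct roots, although its degree is at most $s$. This proves the claim.

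A bounded complex affine algebraic set is finite. Hence $V\to\mathbb C^k$ has finite fibers, and $\dim V\le k\le s$. The projection of $V$ to $\mathbb C^{s+1}$ therefore lies in the zero set of a nonzero polynomial. Write this polynomial as $\rho_1+\mathrm i\rho_2$ with real coefficients, and let $\rho$ be a nonzero one of $\rho_1,\rho_2$. It vanishes at every real point of the projection. $\square$

**Proof of Lemma 3.** If $\dim\ker K\le s$, some set $S$ of at most $s$ coordinates makes $E_S$ injective on $\ker K$. Then $K^TK+E_S^TE_S\succ0$. If $Kx+c=0$, formula (6) holds with $u=E_Sx$.

Conversely, invertibility in (6) makes $E_S$ injective on $\ker K$. Hence $\dim\ker K\le|S|\le s$. $\square$

**Proof of Lemma 4.** (a) Apply Lemma 2 to $K(\tau_i)=P_i(\tau_i)$, and choose $\varepsilon^j\to0$ with $\rho(\varepsilon^j)\ne0$. Let $y^j$ minimize

$$J_i(y,x_{-i})+\tfrac12y^TD_i(\varepsilon^j)y$$

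over $\Omega_i$. The first-order condition gives a vector $\tau_i^j$ with

$$\big(P_i(\tau_i^j)+D_i(\varepsilon^j)\big)y^j+p_i(\tau_i^j,x_{-i})=0.$$

The kernel of this matrix has dimension at most $s$, so $y^j\in\mathcal Y_i(x)$. The ridge terms tend to zero uniformly on $\Omega_i$. Therefore $J_i(y^j,x_{-i})$ tends to the minimum over $\Omega_i$. Since $\mathcal Y_i(x)\subseteq\Omega_i$, the claim follows.

(b) Fix $\tau,\xi$ with $F(\tau,\xi)\ne\emptyset$. Write $M=M(\tau)$ and $b=b(\tau)$, and set

$$R(x)=\tfrac12\|Mx+b\|^2+\tfrac12\|Q(x)-\xi\|^2.$$

Apply Lemma 2 to $K(\omega)=M^TM+H(\omega)$, and choose $\varepsilon^j\to0$ with $\rho(\varepsilon^j)\ne0$. Let $x^j$ minimize $R(x)+\frac12x^TD(\varepsilon^j)x$ over $\Omega$.

The gradient of the second term of $R$ is a linear combination of the gradients of the components of $Q$. So is every vector of $\mathcal N_\Omega(x^j)$, since the $g_i$ are among these components. The first-order condition thus gives $\omega^j\in\mathbb R^s$ with

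$$\big(M^TM+H(\omega^j)+D(\varepsilon^j)\big)x^j+M^Tb+h(\omega^j)=0.$$

By (5), $x^j\in\mathcal Z$. Since $\min_\Omega R=0$, we have $R(x^j)\to0$. By compactness the sequence has a cluster point, and that point lies in $F(\tau,\xi)$. $\square$

## S.3 Proof of Theorem 1

The cell $F(0,Q(x))$ is nonempty for each $x\in\Omega$, so $\mathcal Z\ne\emptyset$ by Lemma 4(b). Lemma 4(a), continuity and compactness give

$$\Delta(G)=\inf_{\mathcal Z}\gamma=\min_{\overline{\mathcal Z}}\gamma.\tag{s.1}$$

(i) If $\Delta(G)=0$, a minimizer in (s.1) is a global NE.

(ii) By Lemma 4(b), the cell of a dual certificate meets $\overline{\mathcal Z}$. Since $\gamma$ vanishes on this cell, $\Delta(G)=0$. The last assertion follows from Lemma 1(a).

(iii) Let $\rho$ be given by Lemma 2 for $K(\tau)=M(\tau)$. Suppose $\rho(\varepsilon)\ne0$ and $x$ is a global NE of $G_\varepsilon$. Stationarity gives $\tau$ with

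$$(M(\tau)+D(\varepsilon))x+b(\tau)=0,\qquad \dim\ker(M(\tau)+D(\varepsilon))\le s.\tag{s.2}$$

Thus $x\in\mathcal Z$ by (4). Its gap in the original game satisfies

$$\gamma(x)\le\|D(\varepsilon)\|\max_{z\in\Omega}\|z\|^2.$$

The zero set of $\rho$ is null. Stable solvability therefore supplies such pairs $(\varepsilon,x)$ with $\varepsilon\to0$. Hence $\Delta(G)=0$.

(iv) Use the same $\rho$. The game $G_\varepsilon$ has $s+N$ quadratic functions. When the dual variables of its $N$ new measures equal one, its stationary system is the system in (s.2). If $\rho(\varepsilon)\ne0$, every global NE of $G_\varepsilon$ therefore lies in that game's own family (4), with no further perturbation. So $\Delta(G_\varepsilon)=0$ whenever such an equilibrium exists. The converse is (i).

(v) Combine Lemma 1(b) with (i) and (ii). $\square$

## S.4 Proof of Proposition 1

The measures take values in $[3/2,19/2]$. The Hessian of $\sigma_i\Lambda_i$ in $x_i$ is $\sigma_i$, which is at least one on $[1,10]$. The point $x=0$, $\sigma_i=5$ solves the VI of [2] and satisfies the duality relation. Each $\Psi_i$ is smooth. Thus the stated hypotheses hold.

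Let $\Pi$ denote projection. The ODE of [2] becomes

$$\dot y_i=-\sigma_i(x_i+4x_{i+1})+x_i-y_i,\qquad \dot\nu_i=\Lambda_i(x)-\nu_i,$$

where $x_i=\Pi_{[-1,1]}(y_i)$ and $\sigma_i=\Pi_{[1,10]}(\nu_i)$. This vector field is globally Lipschitz.

At a rest point, $\sigma_i>0$ gives $x_i=\Pi_{[-1,1]}(-4x_{i+1})$. The composition of these three maps is nonincreasing and fixes zero, so zero is its only fixed point. Hence the only rest point is $y=0$, $\nu=(5,5,5)$.

The field is smooth near this point. Its Jacobian there is $\operatorname{diag}(-5(I+4C),-I)$, where $C$ is the cyclic shift. The eigenvalues are

$$-25,\qquad 5\pm10\sqrt3\,\mathrm i,\qquad -1\ \text{(three times)}.$$

The rest point is therefore hyperbolic, and its local stable manifold has dimension four in $\mathbb R^6$.

If $x(t)$ converges, the equations show successively that $\nu(t)$, $\sigma(t)$ and $y(t)$ converge. The limit must be the rest point, so the trajectory eventually lies in the local stable manifold. The initial states of such trajectories lie in a countable union of Lipschitz images of this manifold. They form a null set. $\square$

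## S.5 Proof of Theorem 2

We use the following result [17, Chapters 11 and 14]. For first-order formulas over the reals with rational coefficients and a fixed total number of variables, quantifier elimination takes polynomial time. So do deciding a sentence and finding an algebraic point in a nonempty set defined by such a formula.

**Size of the charts.** In (6), the entries of the matrix and of the right-hand side are polynomials of bounded degree in a bounded number of parameters. By Cramer's rule, each chart has a common denominator and numerators of degree $O(n)$. The denominator is positive on the domain of the chart. These determinants have coefficients of polynomial bit length and can be computed by interpolation.

A chart $Y_{i\beta}(w';x)$ of $\mathcal Y_i(x)$ is affine in $x_{-i}$, with a denominator independent of $x$. Substitute $x=X_\alpha(w)$. All the linear systems, constraints and payoffs become rational functions of $(w,w')$. They have at most $7s+2$ variables and degree $O(nd)$, where $d\ge1$ bounds the degrees of the $\Psi_i$. They can therefore be expanded in polynomial time.

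**Steps 2 and 3.** Let $\delta>0$ and $w\in U_\alpha$, and write $x=X_\alpha(w)$. By Lemmas 3 and 4(a), $(\delta,w)\in T_\alpha$ exactly when

$$\forall w'\ \bigwedge_{i,\beta}\Big[Y_{i\beta}(w';x)\text{ is admissible}\ \Longrightarrow\ J_i(x)-J_i(Y_{i\beta}(w';x),x_{-i})\le\delta\Big].$$

Here *admissible* means that the point is defined, solves its linear system, and lies in $\Omega_i$. All conjuncts share the same bound variables. After clearing denominators, this is a formula of polynomial size in a bounded number of variables. Thus Steps 2 and 3 take polynomial time.

There are finitely many charts, so $\inf_{\mathcal Z}\gamma=0$ exactly when the infimum vanishes on one of them. By (s.1), Step 3 decides whether $\Delta(G)=0$.

**Step 4.** Select a point from a nonempty semialgebraic subset of $\mathbb R$ by the following rule. Let $a\le b$ be the endpoints of its leftmost connected component. Choose $(a+b)/2$ if both are finite, $a+1$ if only $a$ is finite, $b-1$ if only $b$ is finite, and $0$ otherwise. This rule has a first-order definition of constant size in terms of the set.

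Apply the rule to the projection of $\{w:(\delta,w)\in T_\alpha\}$ on its first coordinate. Fix that coordinate and repeat with the next one. After at most $4s+1$ rounds of elimination, we obtain a polynomial-size formula for the graph of a semialgebraic curve $w(\delta)$.

The curve $x(\delta)=X_\alpha(w(\delta))$ is semialgebraic and stays in the compact set $\Omega$. It therefore has a limit $x^\Diamond\in\Omega$ as $\delta\downarrow0$. Since $\gamma(x(\delta))\le\delta$, this limit is a global NE. Its $j$th coordinate is the unique real number $a$ satisfying

$$\forall e>0\ \exists\delta_0>0\ \forall\delta\in(0,\delta_0):\quad |[x(\delta)]_j-a|<e.$$

One more elimination and univariate root isolation compute it in polynomial time. Doing this for each coordinate proves (i).

**Part (ii).** Let $\tilde\gamma$ be the gap for the $\tilde\Psi_i$. Then $|\tilde\gamma-\gamma|\le2\delta$ on $\Omega$. The sets $\mathcal Z$ and $\mathcal Y_i$ are unchanged, and Lemma 4(a) applies even if $\tilde\Psi_i$ is not convex. As above, we can decide whether some $x\in\mathcal Z$ has $\tilde\gamma(x)\le3\delta$, and find one if so. Such a point has $\gamma(x)\le5\delta$. If there is none, then $\gamma>\delta$ on $\mathcal Z$, and $\Delta(G)\ge\delta$. $\square$

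## S.6 Proof of Theorem 3

**Part (i).** We reduce from set splitting. Given a family of triples in $\{1,\dots,\ell\}$, it is NP-complete to decide whether some $x\in\{\pm1\}^\ell$ is nonconstant on every triple [18]. By adding unused elements, we may assume that $\ell$ is a perfect square.

Let $A$ be the $k\times\ell$ matrix whose rows are the coordinate vectors and the indicator vectors of the triples. Thus $k\ge\ell$. Put $\kappa=1/(4\ell)$. We use the standard encoding of signs by a sphere and a box.

A splitting satisfies $\|x\|^2=\ell$ and $\|Ax\|_\infty=1$. Conversely, suppose

$$\|x\|^2=\ell,\qquad \|Ax\|_\infty\le1+\kappa.\tag{s.3}$$

Each coordinate then satisfies $x_j^2\ge\ell-(\ell-1)(1+3\kappa)\ge1/4$. A triple of equal signs would have a sum of absolute value at least $3/2>1+\kappa$. Hence the signs of $x$ form a splitting.

*The game.* Define

$$\beta=1+\frac\kappa2,\qquad \eta=\frac{\kappa^2}{4k^4},\qquad \zeta=\frac{\eta\kappa}{2k},\qquad T=\frac{4k}{\zeta}.$$

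Player 1 chooses $x\in\mathbb R^\ell$ with $\|x\|^2\le\ell$. Player 2 chooses $(z,t)\in\mathbb R^k\times\mathbb R$ with $\|z\|^2+t^2/T^2\le1$. Rational rescaling turns both sets into unit balls. Put

$$\mu=\sum_{j=1}^k(j-\eta\beta)z_j^2+\eta z^TAx,\qquad E(z)=\Big(\sum_{j=1}^kj^2z_j^2\Big)^{1/2},$$

and take the measures

$$\Lambda_1=\|x\|^2-\ell+4\ell\|z\|^2,\qquad \Lambda_2=\Big(\frac{t-\mu}{T},\ \frac{E(z)^2-t^2/2}{T^2}\Big).$$

They are quadratic in $(x,z,t)$ and have polynomial size. The second component of $\Lambda_2$ is at least $-1/2$ on the action sets.

Write $\psi=1+\xi_1^2+\xi_2$. The Hessian of $\Psi_2$ is $2\nabla\psi\nabla\psi^T+\operatorname{diag}(4\psi,0)$, which is positive definite for $\xi_2>-1$. Moreover, $J_2=(1+f/T^2)^2$ is strictly increasing in

$$f=(t-\mu)^2+E(z)^2-\tfrac12t^2=\tfrac12(t-2\mu)^2+E(z)^2-\mu^2.\tag{s.4}$$

So player 2 minimizes $f$, and $f=0$ at $(z,t)=0$. We will also use the bounds

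$$0<\eta\beta<1,\qquad \eta\|Ax\|\le\eta\sqrt{3k\ell}\le\tfrac12.\tag{s.5}$$

For $z\ne0$, write $z=ru$ with $\|u\|=1$ and $0<r\le1$. Put $a=\sum_jju_j^2$. Then $1\le a\le E(u)\le k$.

*Claim 1. If $\|Ax\|_\infty\le1$, then $f>0$ at every feasible $(z,t)\ne0$.*

If $z=0$, then $f=t^2/2>0$. Otherwise, by (s.4), it suffices to prove $|\mu|<rE(u)$. We have

$$|\mu|\le r^2(a-\eta\beta)+r\eta\|u\|_1\le r\big(a+\eta(\|u\|_1-\beta)\big).$$

This settles the case $\|u\|_1<\beta$. If $\|u\|_1\ge\beta$, the variance identity and Cauchy–Schwarz give

$$E(u)^2-a^2=\sum_{j<l}(j-l)^2u_j^2u_l^2\ge\frac2{k^2}\Big(\sum_{j<l}|u_ju_l|\Big)^2=\frac{(\|u\|_1^2-1)^2}{2k^2}\ge\frac{\kappa^2}{2k^2}.$$

Since $E(u)+a\le2k$ and $\|u\|_1\le\sqrt k$, it follows that

$$E(u)-a\ge\frac{\kappa^2}{4k^3}=\eta k>\eta(\|u\|_1-\beta).$$

This proves the claim.

*Claim 2. If $\|Ax\|_\infty>1+\kappa$, then $f<0$ at some feasible point.*

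Choose $j$ with $|(Ax)_j|>1+\kappa$. Let $z=\pm(1-\zeta)e_j$, with the sign of $(Ax)_j$, and let $t=2\mu$. Then

$$\frac{\mu}{1-\zeta}=(1-\zeta)(j-\eta\beta)+\eta|(Ax)_j|>j-\eta\beta-\zeta k+\eta(1+\kappa)=j.$$

Hence $\mu>E(z)$ and $f<0$. By (s.5), $0<t\le2k+1\le4k$. Therefore $\|z\|^2+t^2/T^2\le(1-\zeta)^2+\zeta^2\le1$, so the point is feasible.

*Claim 3. If $(z,t)\ne0$ is feasible and $f\le0$, then $\|z\|\ge1/2$.*

Necessarily $z\ne0$. By (s.4) and (s.5),

$$rE(u)\le|\mu|\le r^2E(u)+r/2.$$

So $(1-r)E(u)\le1/2$. Since $E(u)\ge1$, we get $r\ge1/2$.

*Correctness.* If $x$ is a splitting, then $J_1=0$ at the profile $(x,0)$. Claim 1 shows that this profile is a global NE.

Conversely, let $(x,(z,t))$ be a global NE, so that $f\le0$. Suppose $(z,t)\ne0$. By Claim 3, $\Lambda_1=\|x\|^2+c$ with $c\ge0$ independent of $x$. Player 1's only best response is then $x=0$, and Claim 1 gives $f>0$, a contradiction.

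Thus $(z,t)=0$. Optimality for player 1 gives $\|x\|^2=\ell$. Optimality for player 2 and Claim 2 give $\|Ax\|_\infty\le1+\kappa$. This is (s.3), so a splitting exists.

**Part (ii).** Take a 3SAT formula. Introduce players $v_j,v_j'$ for each variable and $a_c,b_c$ for each clause, and identify players with their actions in $[-1,1]$. A player with action $y$ has the measure $-y^2-yL$, where

$$L_{v_j}=v_j',\qquad L_{v_j'}=v_j,\qquad L_{b_c}=a_c,\qquad L_{a_c}=-b_c+\sum_{\text{literals of }c}(1\pm v_j).$$

The sign is that of the literal. All measures lie in $[-8,8]$, where $\Psi_i'\ge2$.

Each measure is strictly concave in the player's own action, so all actions in a global NE are $\pm1$. Each $L$ is then an odd integer, and the unique best response is its sign. The pairs $v_j=v_j'$ can encode any truth assignment. If clause $c$ is satisfied, then $a_c=b_c=1$ are best responses. Otherwise an equilibrium would need both $a_c=-b_c$ and $b_c=a_c$, which is impossible. Hence a global NE exists exactly when the formula is satisfiable.

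Finally, for $L\ge1$, deviating from $1$ to $y$ raises the measure by $(1-y)(1+y+L)\ge1-y$. It therefore raises the payoff by at least $2|1-y|$. The case $L\le-1$ is symmetric. For small $\varepsilon$, every ridge term has Lipschitz constant below two on $[-1,1]$, so the equilibrium survives. Satisfiable formulas thus give stably solvable games. $\square$
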